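# Limits on Distributionally Learnable Classes: The Cost of Dimension and Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional learners enumerate the decompositions of their examples into contexts and substructures. We show that no learner can avoid a comparable cost. A string of length $n$ has $\Theta(n^{2q})$ decompositions of dimension $q$, and learning congruential or context-deterministic multiple context-free grammars of that dimension requires $n^{2q-1-o(1)}$ queries to a minimally adequate teacher. If rules may copy, context-deterministic grammars require $2^{n^{\Omega(1)}}$ time already in dimension three, while congruential ones remain learnable in polynomial time. These bounds are unconditional. Under a standard cryptographic assumption, the hardness extends to conjectures that are not grammars.

## 1 Introduction

Since the work of Clark and Eyraud (2007), *distributional learning* has supplied algorithms for many grammar formalisms. Its strongest efficiency guarantees concern learning with a minimally adequate teacher (MAT). They cover context-deterministic context-free grammars (CFGs) (Shirakawa and Yokomori, 1993), congruential CFGs (Clark, 2010) and congruential multiple CFGs (Yoshinaka and Clark, 2010). Yoshinaka (2015) unified these results for abstract signatures $\Sigma$. His central condition, Assumption 3, is that all the contexts and substructures of an example can be listed in polynomial time.

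That condition is expensive. For multiple CFGs, the degree of the polynomial grows with the dimension. For formalisms with copying, the condition fails. There, identification in the limit has been recovered by restricting the contexts or the substructures (Clark and Yoshinaka, 2014; Kanazawa and Yoshinaka, 2015). Yoshinaka (2015, Section 7) remarks that his MAT results are lost in these restricted cases, but gives no lower bound. Recent work on graph grammars likewise fixes structural parameters to keep the enumeration polynomial (Shoudai et al., 2026).

This paper asks whether the expense belongs to the method or to the learning problem. A learner with membership queries might hope to locate constituents by experiment instead of trying them all. We show that it cannot. In the following summary, $n$ bounds both the grammar size and the length of counterexamples.

| Formalism | Congruential | Context-deterministic |
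|---|---|---|
| Multiple CFGs of dimension $q$ | at least $n^{2q-1-o(1)}$ and at most $O(n^{4q+2})$ queries | at least $n^{2q-1-o(1)}$ queries |
| Parallel multiple CFGs of fixed dimension $q\ge3$ | polynomial time | at least $2^{n^{\Omega(1)}}$ time |
| Non-branching macro grammars with fixed $q\ge3$ arguments | at least $2^{n^{\Omega(1)}}$ time | polynomial time |

To our knowledge, no lower bounds of this kind were known for these classes. Earlier negative results concern general CFGs (Angluin and Kharitonov, 1995) or parameterized CFGs (Andreas, 2012), with no distributional property imposed. Our unconditional bounds also owe nothing to the difficulty of parsing, since their proofs allow the learner unlimited computation.

The proofs borrow several ideas. Repeating an input so that an automaton can inspect it many times is due to Pitt and Warmuth (1990). Angluin and Kharitonov (1995) neutralize membership queries by authenticating examples with digital signatures. Our adversary is a probabilistic form of the sunflower argument of Angluin (1988). What is new is that a small grammar can authenticate its strings without cryptography, through the hidden boundaries of its constituents, while keeping its distributional properties.

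We first isolate conditions under which a family of grammars is hard to learn, and then construct two such families. After that we give the upper bounds and treat arbitrary conjectures.

## 2 Σ-grammars over tuples of strings

Let $\Delta$ be a finite alphabet and let $O_m=(\Delta^+)^m$ be the sort of $m$-tuples of nonempty strings. A *function* into $O_m$ is given by an $m$-tuple of nonempty strings over $\Delta$ and variables. There is one variable for each component of each argument, and the function acts by substitution.

For $p,q,r\ge1$, the signature $\Sigma_{p,q,r}$ has sorts $O_1,\dots,O_q$. Its functions are those with at most $p$ arguments in which every variable occurs at least once and at most $r$ times. In particular, every tuple is a nullary function. We call $p$ the *rank* and $q$ the *dimension*.

A *$\Sigma$-grammar* $G$ has a finite set $N$ of sorted nonterminals, a set $I\subseteq N$ of initial symbols of sort $O_1$, and a finite set $P$ of well-sorted rules
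$$X_0\leftarrow f\langle X_1,\dots,X_m\rangle .$$
Its *size* $\|G\|\ge |N|+|P|$ is the number of symbols in its description. The case $r=1$ gives multiple CFGs, and $r\ge2$ gives parallel multiple CFGs (Seki et al., 1991).

A derivation tree is evaluated bottom-up to its *yield*. We write $\mathcal S(G,X)$ for the set of yields of $X$-derivation trees, and $\mathcal L(G)=\bigcup_{X\in I}\mathcal S(G,X)$.

If an $X$-subtree of a complete derivation tree is replaced by a tuple $\langle x_1,\dots,x_m\rangle$ of variables, the tree evaluates to an *$X$-context*. This is a string over $\Delta\cup\{x_1,\dots,x_m\}$ containing every $x_i$. The set of $X$-contexts is $\mathcal C(G,X)$. We write $c\odot s$ for the result of substituting the tuple $s$ into $c$, and $\Box$ for the context $x_1$. Useless nonterminals are always removed from target grammars.

## 3 Distributional properties

Fix a signature and a language $L$. For a set $S$ of substructures and a set $C$ of contexts of one sort, let
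$$S^\ddagger=\{\,c\mid c\odot S\subseteq L\,\},\qquad C^\dagger=\{\,s\mid C\odot s\subseteq L\,\}.$$
Here $c$ and $s$ range over the contexts and substructures of all grammars of the signature. We identify singletons with their elements.

**Definition 1** (Clark (2010), Shirakawa and Yokomori (1993), in the form of Yoshinaka (2015))**.** Let $L=\mathcal L(G)$. The grammar $G$ is *congruential* if, for each $X$, all $s\in\mathcal S(G,X)$ have the same $s^\ddagger$. It is *context-deterministic* if $(c^\dagger)^\ddagger=\mathcal S(G,X)^\ddagger$ for all $X$ and $c\in\mathcal C(G,X)$.

The two properties follow respectively from
$$s^\ddagger=\mathcal C(G,X)\quad\text{for all }X\text{ and }s\in\mathcal S(G,X),\tag{1}$$
$$c^\dagger=\mathcal S(G,X)\quad\text{for all }X\text{ and }c\in\mathcal C(G,X).\tag{2}$$
We will verify these identities against all tuples and all strings containing every variable. Our grammars therefore keep their properties in every larger $\Sigma_{p,q,r}$.

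**Example 1.** The rules $X\leftarrow \mathtt a$ and $X\leftarrow f\langle X\rangle$ with $f(x)=xx$ generate $\{\mathtt a^{2^i}\mid i\ge0\}$. The $X$-contexts are the strings $x_1^{2^j}$, and (2) holds. The grammar is not congruential, since $\mathtt ax_1$ accepts $\mathtt a$ but not $\mathtt{aa}$.

## 4 Learning model

A MAT for a language $L_*$ answers two kinds of queries (Angluin, 1987). A *membership query* (MQ) asks whether a string is in $L_*$. An *equivalence query* (EQ) submits a conjecture $H$. If $\mathcal L(H)=L_*$, the learner *succeeds*. Otherwise it receives a string on which the two languages differ.

Resources are bounded by monotone functions of the target size and of the length $\ell$ of the longest counterexample received so far. Yoshinaka (2015) uses the total length of the counterexamples instead. We follow Angluin, because the total length would let a learner buy time with needless EQs. A randomized learner must succeed within its bounds with probability at least $2/3$, for every target and teacher.

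Until Section 8, conjectures are grammars over a fixed signature $\Sigma'$, which may be much richer than that of the target.

**Definition 2.** A finite family of grammars is *$(T,B,n)$-hard* for $\Sigma'$ if, for every learner, there are a target in the family and a teacher such that the following holds with probability at least $1/2$. As long as the learner has asked at most $T$ queries and all its conjectures have had size less than $B$, it has not succeeded, and every counterexample has had length $n$.

The time bound of any learner for such a family must thus be at least $\min(T,B)$ at $\ell=n$.

## 5 Conditions to be hard to learn

A *block* is a word $w=w(1)\cdots w(k)\in\{0,1\}^k$. Let $M\ge2$.

A *checker* $A$ is a layered automaton that reads the $Mk$ bits of a sequence of blocks $w_1,\dots,w_M$. It has state sets $Q_0,\dots,Q_{Mk}$ of at most five states each, where $Q_0$ and $Q_{Mk}$ are singletons. For each $t$ and each bit, its transition from $Q_{t-1}$ to $Q_t$ is a partial injective map. It accepts when the run is defined to the end.

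Thus a prefix of the input leads to at most one state, and a suffix is accepted from at most one state. Put
$$W(A)=\{\,w\mid A\text{ accepts }w,w,\dots,w\,\}.$$

The *token* $[i,b]$, for $1\le i\le k$ and a bit $b$, is the string consisting of a left bracket, $i$ in fixed-width binary, $b$, and a right bracket. All tokens have the same length $\rho=O(\log k)$. We spell a block $w$ as
$$\overline w=[1,w(1)]\cdots[k,w(k)].$$

**Definition 3.** A finite family of grammars $G_\pi$ is *$\varepsilon$-hiding* for $A$ if there are strings $d_w\in\Delta^n$, one for each block $w$, with the following properties.

- **(H1)** $[i,b]$ is a substring of $d_w$ iff $w(i)=b$.
- **(H2)** For every $\pi$, $d_w\in\mathcal L(G_\pi)$ iff $w\in W(A)$.
- **(H3)** Every string that is not of the form $d_w$ belongs to $\mathcal L(G_\pi)$ for at most a fraction $\varepsilon$ of the indices $\pi$.

We call $Z=\{d_w\mid w\in W(A)\}$ the *core* of the family.

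The teacher will pretend that the target is the core. To sustain this pretence, we need a core that no small conjecture can describe.

A linear code $W\subseteq\mathbb F_2^k$ is *intersecting* if any two nonzero words of $W$ have a $1$ in a common coordinate (Cohen and Lempel, 1985). The existence argument in the next lemma is standard.

**Lemma 1.** *Let $\kappa\ge2$, $k=5\kappa$ and $M=4\kappa$. There is a checker $A$ such that $W(A)$ is an intersecting code with $2^\kappa$ words.*

*Proof.* Choose a uniformly random $\kappa\times k$ matrix $E$ over $\mathbb F_2$. For distinct nonzero $u$ and $v$, the words $uE$ and $vE$ are independent and uniform. They have no common $1$ with probability $(3/4)^{5\kappa}$. Since $4^\kappa(3/4)^{5\kappa}<1$, some $E$ works for all pairs. In particular $uE\neq0$ for $u\neq0$, so the row space of $E$ is an intersecting code of dimension $\kappa$.

This code is defined by $4\kappa$ parity equations. Let $A$ test the $\tau$-th equation on $w_\tau$. It keeps a running parity, and only the state $0$ is present at block boundaries. ∎

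The next proof is in the spirit of counting arguments for monotone computations (Schnorr, 1976).

**Lemma 2.** *Let $W$ be an intersecting code, and let $Z=\{d_w\mid w\in W\}\subseteq\Delta^n$ satisfy (H1). If $H$ is a $\Sigma_{p,q,r}$-grammar with $\mathcal L(H)\cap\Delta^n=Z$, then*
$$\|H\|\ge |W|/\theta^{p},\qquad\text{where }\theta=(n|\Delta|^{2\rho})^q .$$

*Proof.* Fix one derivation tree for each string of $Z$. The *type* of a node consists of its nonterminal and, for each component of its yield, the length and the first and last $\rho$ letters. A component shorter than $\rho$ is recorded in full. There are at most $\theta$ types per nonterminal. A *typed rule* is a rule together with types for its children. It determines the type of the parent.

For a type $X$, let $S_X$ and $C_X$ be the sets of yields and contexts at nodes of that type in the fixed trees. For $c\in C_X$ and $s\in S_X$, the string $c\odot s$ is in $\mathcal L(H)$ and has length $n$. It therefore equals $d_{v(c,s)}$ for a unique $v(c,s)\in W$.

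Say that a tuple *shows* a token if the token occurs in one of its components. Say that $c\in C_X$ shows a token if the token has an occurrence in $c\odot s$ that is not contained in a single substituted component. Such an occurrence meets each substituted component only in a prefix or suffix shorter than $\rho$. So the definition does not depend on the choice of $s\in S_X$. Define in the same way when a typed rule shows a token. As no variable is deleted, we have two facts.

- A token occurs in $c\odot s$ iff $c$ or $s$ shows it.
- The yield of a node shows a token iff its typed rule or the yield of one of its children does.

Call $X$ *free inside* if, for some $i$, both $[i,0]$ and $[i,1]$ are shown by members of $S_X$. Define *free outside* likewise with $C_X$.

No type is free on both sides. Otherwise choose witnesses $s,s'\in S_X$ and $c,c'\in C_X$. Then
$$x=v(c,s)+v(c,s'),\qquad y=v(c,s)+v(c',s)$$
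are nonzero words of $W$, so $x(i)=y(i)=1$ for some $i$. The token with index $i$ in $c\odot s$ is shown by $c$ or by $s$. In the first case it also occurs in $c\odot s'$, and $x(i)=0$. In the second case it also occurs in $c'\odot s$, and $y(i)=0$. Both are contradictions.

We now give each $w\in W$ a label that determines it. If the root type of the tree of $d_w$ is not free inside, we use that type as the label. By (H1), no other word has the same root type.

Otherwise, descend from the root to a node whose type $X$ is free inside, while the type of none of its children is. Label $w$ by the typed rule at that node.

Suppose $w\neq w'$ receive the same label of this second kind, say with $w(i)=0$ and $w'(i)=1$. In the tree of $d_w$, the token $[i,0]$ is shown by one of three things.

1. *The typed rule.* Then $[i,0]$ occurs in $d_{w'}$, contrary to (H1).
2. *The yield $s$ of a child.* Let $c'$ and $s'$ be the context and yield of the corresponding child in the tree of $d_{w'}$. The string $c'\odot s\in Z$ contains $[i,0]$, so $c'$ does not show $[i,1]$. Hence $s'$ does. The type of that child is then free inside, a contradiction.
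3. *The context $c$ of the node.* Let $c'$ and $s'$ be the context and yield of the chosen node for $w'$. The string $c\odot s'\in Z$ contains $[i,0]$, so $s'$ does not show $[i,1]$. Hence $c'$ does. Then $X$ is also free outside, a contradiction.

Counting labels gives $|W|\le|N|\theta+|P|\theta^p\le\|H\|\theta^p$. ∎

**Lemma 3.** *Suppose a family is $\varepsilon$-hiding for the checker of Lemma 1. Then it is $(1/(2\varepsilon),\,B,\,n)$-hard for $\Sigma_{p',q',r'}$, where*
$$B=2^\kappa/(n|\Delta|^{2\rho})^{p'q'} .$$

*Proof.* Fix the random choices of the learner and consider the following run. MQs are answered according to $Z$. A conjecture of size less than $B$ is answered with the first string of length $n$ on which it differs from $Z$. Such a string exists by Lemma 2. Stop after $\lfloor1/(2\varepsilon)\rfloor$ queries, or at the first conjecture of size at least $B$.

This run does not depend on $\pi$. Each answer concerns one string, and is truthful for $G_\pi$ unless that string is in $\mathcal L(G_\pi)\setminus Z$. By (H2) and (H3), all the answers are truthful for at least half of the indices $\pi$.

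Let the teacher for $G_\pi$ give the above answer whenever it exists and is truthful, and any truthful answer otherwise. Averaging over the learner's random choices gives an index $\pi$ as required. ∎

## 6 Hard subclasses

### 6.1 Multiple context-free grammars

**Theorem 1.** *Fix $q\ge1$, a constant $e\geq1$ and a signature $\Sigma'=\Sigma_{p',q',r'}$ for conjectures. For infinitely many $n$, there is a family of $\Sigma_{1,q,1}$-grammars over $2q+5$ letters such that*

- *each grammar is both congruential and context-deterministic,*
- *each grammar has $O(\log^2n)$ rules and size $O(n)$, and*
- *the family is $(T,n^e,n)$-hard for $\Sigma'$, with $T=\Omega\big((n/\log^2n)^{2q-1}\big)$.*

Consequently, for $\delta>0$, no polynomial-time learner for either class manages with $|P|^{O(1)}\ell^{\,2q-1-\delta}$ queries. Also, no time bound of the form $g(q)(\|G\|+\ell)^{O(1)}$ is achievable with an exponent independent of $q$.

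The $q$ components of a tuple have $2q$ ends. Our grammar spells $w_1,\dots,w_M$ at one end and uses the other $h=2q-1$ ends as unary counters. The counters accumulate a secret linear hash of the differences between consecutive blocks, in the manner of Carter and Wegman (1979). The grammar never has to remember the hash value, which is stored in the lengths of the components.

Let $D\ge2$. An index $\pi$ consists of vectors
$$\pi_{\tau,i}\in\{0,\dots,D-1\}^{h}\qquad(1\le\tau<M,\ 1\le i\le k).$$
Put $\pi_{0,i}=\pi_{M,i}=0$, let $\mathbf 1$ be the all-ones vector, and define the positive integer vectors
$$\gamma_{\tau,i,b}=D\mathbf 1+b\,(\pi_{\tau,i}-\pi_{\tau-1,i}).$$

The alphabet consists of $0$, $1$, the brackets, a letter $\mathtt a$, and letters $\diamond_g$ and $\triangleleft_g$ for $1\le g\le q$. Given a checker $A$, the grammar $G_\pi$ has an initial symbol $S$ and a nonterminal $X_{t,y}$ of sort $O_q$ for each $0\le t\le Mk$ and $y\in Q_t$. Its rules are as follows.

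- For $y\in Q_0$, there is the rule $X_{0,y}\leftarrow\langle\diamond_1,\dots,\diamond_q\rangle$.
- Let $t=(\tau-1)k+i$ with $1\le i\le k$, and suppose $A$ moves from $y\in Q_{t-1}$ to $y'$ on the bit $b$. Write $\gamma_{\tau,i,b}=(e_1,\dots,e_h)$. There is the rule $X_{t,y'}\leftarrow f\langle X_{t-1,y}\rangle$ with
$$f=\langle\,\mathtt a^{e_1}x_1\mathtt a^{e_2},\ \dots,\ \mathtt a^{e_{h-2}}x_{q-1}\mathtt a^{e_{h-1}},\ \mathtt a^{e_h}x_q[i,b]\,\rangle .$$
- For $y\in Q_{Mk}$, there is the rule $S\leftarrow f\langle X_{Mk,y}\rangle$ with $f=\langle x_1{\triangleleft_1}\cdots x_q{\triangleleft_q}\rangle$.

For each sequence $w_1,\dots,w_M$ accepted by $A$, the language contains exactly one string, namely
$$\mathtt a^{n_1}{\diamond_1}\mathtt a^{n_2}{\triangleleft_1}\ \cdots\ \mathtt a^{n_h}{\diamond_q}\,\overline{w_1}\cdots\overline{w_M}\,{\triangleleft_q}.\tag{3}$$
Summing the vectors $\gamma_{\tau,i,w_\tau(i)}$ gives
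$$(n_1,\dots,n_h)=MkD\,\mathbf 1+\sum_{\tau=1}^{M-1}\sum_{i=1}^k\big(w_\tau(i)-w_{\tau+1}(i)\big)\pi_{\tau,i}.\tag{4}$$

**Lemma 4.** *The family $(G_\pi)$ is $D^{-h}$-hiding for $A$.*

*Proof.* Let $d_w$ be the string (3) with every block equal to $w$ and every $n_j$ equal to $MkD$. Then (H1) is clear, and (H2) follows from (4).

Any other string that belongs to some $\mathcal L(G_\pi)$ has the form (3) with $w_\tau(i)\neq w_{\tau+1}(i)$ for some $\tau$ and $i$. In (4), the vector $\pi_{\tau,i}$ then has coefficient $\pm1$. Once the rest of $\pi$ is fixed, at most one of its $D^h$ values satisfies (4). This proves (H3). ∎

**Lemma 5.** *Every $G_\pi$ satisfies (1) and (2).*

*Proof.* A complete derivation has exactly one nonterminal $X_{t,y}$ at each level $t$. The first $t$ bits of $w_1\cdots w_M$ determine both $y$ and the yield at that level. The remaining bits determine both the context and, by injectivity of the transitions, $y$.

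Let $s\in\mathcal S(G_\pi,X_{t,y})$ and suppose $d=c\odot s\in\mathcal L(G_\pi)$. The $g$-th component of $s$ contains $\diamond_g$, which occurs only once in $d$. Hence every variable occurs once in $c$, and $c$ is determined by $d$ and $s$. The last component of $s$ supplies the first $t$ tokens of $d$. So the derivation of $d$ has nonterminal $X_{t,y}$ and yield $s$ at level $t$, and its context there is $c$. This proves (1) for $X_{t,y}$.

Let $c\in\mathcal C(G_\pi,X_{t,y})$ and suppose $d=c\odot s\in\mathcal L(G_\pi)$. The context $c$ supplies the last $Mk-t$ tokens of $d$. So the derivation of $d$ has nonterminal $X_{t,y}$ and context $c$ at level $t$. Let $s'$ be its yield there. The variables of $c$ are separated by the letters $\triangleleft_g$, each of which occurs only once in $d$. Hence $c\odot s=c\odot s'$ implies $s=s'$. This proves (2) for $X_{t,y}$.

Finally, $\mathcal C(G_\pi,S)=\{\Box\}$, so (2) is trivial for $S$. If one string of the language is a substring of another, they have the same tokens and are therefore equal. This gives (1) for $S$. ∎

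*Proof of Theorem 1.* For large $D$, take $\kappa=\lceil(2p'q'+2e)\log_2D\rceil$ and the checker of Lemma 1. The strings $d_w$ have length
$$n=hMkD+Mk\rho+2q=\Theta(D\log^2D).$$
Each grammar has $O(Mk)=O(\log^2n)$ rules, each of size $O(D)$. It has both distributional properties by Lemma 5.

Since $\rho=O(\log\log D)$, we have $n|\Delta|^{2\rho}\le D^2$ for large $D$. Lemmas 3 and 4 then give hardness with $T=D^{2q-1}/2$ and $B\ge D^{2e}\ge n^e$. ∎

The theorem has a consequence even for CFGs, where $q=1$. Replace each power of $\mathtt a$ in a rule by a nonterminal that generates only that string, using $O(\log D)$ binary rules. The new nonterminals generate singletons, so the grammar stays congruential, and its size falls to $O(\log^3n)$. A polynomial-time learner for congruential CFGs of size $m$ can therefore be forced to ask $2^{\Omega(m^{1/3})}$ queries. For deterministic finite automata, in contrast, the number of queries need only grow logarithmically with $\ell$ (Rivest and Schapire, 1993).

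### 6.2 Grammars with copying

In $\Sigma_{1,3,2}$ a string has polynomially many substructures, but it may have exponentially many contexts. Each occurrence of a repeated substring may or may not be a copy. We use this freedom to hide a much longer secret.

**Theorem 2.** *Fix a signature $\Sigma'=\Sigma_{p',q',r'}$ for conjectures. For every large $\kappa$, there is a family of context-deterministic $\Sigma_{1,3,2}$-grammars over five letters that is $(2^{\kappa-1},2^{\kappa/2},n)$-hard for $\Sigma'$. Here $n=\Theta(\kappa^3\log\kappa)$, and each grammar has size $O(n)$.*

For $\beta\in\{0,1\}^\lambda$, define a sequence $\sigma_1,\dots,\sigma_R$ of block indices as follows. It starts with $1$. For each $\tau=2,\dots,M$ in turn, it continues with the group
$$\tau,\quad \tau-\beta_1,\ \dots,\ \tau-\beta_\lambda,\quad \tau-1 .$$
It ends with $M$. Thus $R=2+(M-1)(\lambda+2)$.

We call the positions $1,\dots,R$ *slots*. The first and last slots holding an index $\tau$ are distinct, and neither depends on $\beta$. The first slots of $1,\dots,M$ appear in this order.

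Let the *marker* $\#_j$ be the number $j$ in fixed-width binary, enclosed between two letters $\#$. Given a checker $A$, let
$$L_\beta=\{\,\#_1\overline{w_{\sigma_1}}\,\#_2\overline{w_{\sigma_2}}\cdots\#_R\overline{w_{\sigma_R}}\mid A\text{ accepts }w_1,\dots,w_M\,\}.$$
All these strings have the same length $n$. Each marker occurs in them exactly once, at a fixed position.

The grammar $G_\beta$ generates $L_\beta$ from left to right. The first component of its tuples is the prefix written so far. There is one further component, a *register*, for each index whose first slot has been begun and whose last slot has not been written. At most two registers exist at a time. The rules perform the following steps.

- To begin the first slot $j$ of an index, choose a bit $b$. Append $\#_j[1,b]$ to the prefix and open a register containing $[1,b]$. For $j=1$ this is a nullary rule.
- To continue that slot, for each $i=2,\dots,k$ in turn, choose a bit $b$. Append $[i,b]$ to both the prefix and that register.
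- To write any other slot $j$, append $\#_j$ and the register of $\sigma_j$ to the prefix. Keep the register unless $j$ is the last slot of $\sigma_j$.

The chosen bits are fed to $A$. A nonterminal records the number of steps taken and the current state of $A$, and the nonterminal reached after slot $R$ is initial. Every rule uses each variable once or twice. So $G_\beta$ is a $\Sigma_{1,3,2}$-grammar of size $O(n)$ for $L_\beta$.

**Lemma 6.** *The family $(G_\beta)$ is $2^{-\lambda}$-hiding for $A$.*

*Proof.* Let $d_w=\#_1\overline w\cdots\#_R\overline w$. Conditions (H1) and (H2) are clear.

Consider any other member of some $L_\beta$. Its blocks $w_1,\dots,w_M$ can be read from their first slots without knowing $\beta$, and $w_{\tau-1}\ne w_\tau$ for some $\tau$. The middle $\lambda$ slots of the group for $\tau$ then reveal $\beta$. Hence the string belongs to just one of the $2^\lambda$ languages. ∎

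**Lemma 7.** *Every $G_\beta$ satisfies (2).*

*Proof.* Let $X$ be a nonterminal reached after $t$ steps, and let $c\in\mathcal C(G_\beta,X)$. The context $c$ starts with $x_1$, followed by the tokens, if any, that complete the current slot. Every later slot appears as its marker followed by one of two things:

- $k$ tokens, if its index has no register after step $t$;
- otherwise, the variable of that register, followed by the tokens still to be added to it.

This layout depends only on $t$ and $\beta$.

Suppose $d=c\odot s\in L_\beta$. The markers cut $c$ into stretches, each containing at most one variable occurrence. The positions of the markers in $d$ and the length of $d$ are fixed. Therefore the layout determines the interval of $d$ occupied by each variable occurrence.

Take a derivation of $d$, and let $X'$, $c'$ and $s'$ be its nonterminal, context and yield after $t$ steps. As $c'$ has the same layout as $c$, we get $s'=s$ and $c'=c$. All the bits fed to $A$ after step $t$ appear in constant tokens of $c$, and they are accepted from only one state. Hence $X'=X$ and $s\in\mathcal S(G_\beta,X)$. ∎

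*Proof of Theorem 2.* Use the checker of Lemma 1 with $\lambda=\kappa$. Then $R=\Theta(\kappa^2)$ and $n=\Theta(\kappa^3\log\kappa)$. The quantity $(n|\Delta|^{2\rho})^{p'q'}$ is polynomial in $\kappa$, so it is at most $2^{\kappa/2}$ for large $\kappa$. Now apply Lemmas 3, 6 and 7. ∎

We do not know whether context-deterministic grammars with copying are learnable in polynomial time in dimensions one and two.

## 7 Learning by one-sided enumeration

### 7.1 Congruential grammars

For $r\ge2$, the signature $\Sigma_{p,q,r}$ falls outside the theorem of Yoshinaka (2015) on congruential grammars. Contexts cannot be enumerated in polynomial time, and yields can be exponentially larger than their derivation trees. Neither fact turns out to be an obstacle.

**Theorem 3.** *For fixed $p,q,r$, Algorithm 1 learns every congruential $\Sigma_{p,q,r}$-grammar $G_*$ in polynomial time. It uses $O(|P_*|\ell^{2q})$ EQs and $O(|P_*|^2\ell^{4q})$ MQs, where $P_*$ is the rule set of $G_*$.*

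The algorithm is a variant of those of Clark (2010), Yoshinaka and Clark (2010) and Yoshinaka (2015). We include it to show how close Theorem 1 is to optimal, and that Theorem 2 is specific to context-determinism.

Let $\mathrm{Sub}(d)$ be the set of tuples of at most $q$ nonempty substrings of $d$. It has at most $q|d|^{2q}$ members and contains every yield in every derivation of $d$.

For finite sets $K$ of tuples and $J\ni\Box$ of contexts, write $s\approx s'$ if $s,s'\in K$ have the same sort and $s^\ddagger\cap J=s'^\ddagger\cap J$. The conjecture $\hat G(K,J)$ is defined as follows.

- Its nonterminals are the classes $[\![s]\!]$ of $\approx$.
- Its initial symbols are the classes contained in $L_*$.
- It has the rule $[\![s_0]\!]\leftarrow f\langle[\![s_1]\!],\dots,[\![s_m]\!]\rangle$ whenever $s_0=f(s_1,\dots,s_m)$ with all $s_j\in K$.

Given $s_0,\dots,s_m$, the function $f$ is determined by at most $pqr$ variable occurrences in $s_0$. So the conjecture can be built in time polynomial in the sizes of $K$ and $J$.

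**Algorithm 1** Learning congruential grammars without enumerating contexts

```
K := ∅;  J := {□};
while the EQ on Ĝ(K, J) returns a counterexample d do
    if d is positive then K := K ∪ Sub(d);
    else add to J the context given by Lemma 9;
end while
```

**Lemma 8.** *There are at most $|P_*|$ positive counterexamples.*

*Proof.* Fix a $G_*$-derivation of each positive counterexample. Call a rule *seen* once it has occurred in one of these derivations.

Since $G_*$ is congruential, the set $K\cap\mathcal S(G_*,X)$, if nonempty, lies in a single class $B_X$. That class is initial when $X$ is. For every seen rule $X_0\leftarrow f\langle X_1,\dots,X_m\rangle$, the conjecture has the rule $B_{X_0}\leftarrow f\langle B_{X_1},\dots,B_{X_m}\rangle$. Hence each new positive counterexample uses an unseen rule. ∎

**Lemma 9.** *From a negative counterexample $d$, one can find in polynomial time a context that splits a class of $\approx$. This takes $O(\log(|K|\ell))$ MQs. Substituting any member of $K$ of the right sort into that context gives a string of length at most $\ell^2$.*

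*Proof.* Compute bottom-up the pairs $(X,s)$ with $s\in\mathrm{Sub}(d)$ derivable from $X$. This gives a derivation tree of $d$ in which no pair repeats along a path. The tree has at most $|d|$ leaves, so its size is polynomial. Attach to each node an equation $s_0=f(s_1,\dots,s_m)$ that gave rise to its rule.

Visit the nodes in postorder. When a node is visited, its children have already been collapsed to constants $s'_j\in K$ with $s'_j\approx s_j$. Replace each $s'_j$ by $s_j$, one at a time, and then collapse the node to the constant $s_0$.

Collapsing leaves the value of the whole term unchanged. A replacement changes it from $c\odot s'_j$ to $c\odot s_j$ for some context $c$. The first value is $d\notin L_*$, and the last lies in an initial class and hence in $L_*$. Binary search finds a replacement that changes membership. Its context separates $s'_j$ from $s_j$.

Every term considered arises from the original tree by replacing disjoint subtrees with members of $K$. This remains true when another member of $K$ is substituted into $c$. Each occurrence of a replaced component covered at least one letter of $d$, and it now covers at most $\ell$ letters. All these values therefore have length at most $\ell^2$. ∎

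*Proof of Theorem 3.* By Lemma 8, $|K|\le q|P_*|\ell^{2q}$. The number of classes never decreases, and each negative counterexample increases it. So there are at most $|K|$ negative counterexamples, and $|J|\le|K|+1$. Maintaining $\approx$ costs at most $|K||J|$ MQs in total. Lemma 9 bounds the remaining MQs and the lengths of all queried strings. ∎

By Theorems 1 and 3, the optimal exponent of $\ell$ in the number of queries lies between $2q-1$ and $4q$, whatever the rank. Its exact value remains open.

### 7.2 Reversed signatures

The asymmetry between Theorems 2 and 3 comes from which side of a decomposition is enumerable. To see this, we exchange the two sides.

Let $\mathbb C_m$ be the set of contexts of sort $O_m$ in $\Sigma_{1,q,r}$. The signature $\Sigma^{\mathrm R}_{q,r}$ has sorts $\mathbb C_1,\dots,\mathbb C_q$ and the initial sort $\Delta^+$. Its functions are

- the constant $\Box\in\mathbb C_1$,
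- the map $f^{\mathrm R}(c)=c\odot f(\langle x_1,\dots,x_m\rangle)$ for each unary function $f$ of $\Sigma_{1,q,r}$ with domain $O_m$, and
- the map $s^{\mathrm R}(c)=c\odot s$ for each tuple $s$.

Its grammars are a form of non-branching macro grammars (Fischer, 1968). The contexts of sort $\mathbb C_m$ are the maps $c\mapsto c\odot s$, which we identify with the tuples $s$. A string now has polynomially many contexts, but it may have exponentially many substructures.

**Theorem 4.** *For fixed $q$ and $r$, context-deterministic $\Sigma^{\mathrm R}_{q,r}$-grammars are learnable in polynomial time. Congruential $\Sigma^{\mathrm R}_{3,2}$-grammars are not. For $n=\Theta(\kappa^3\log\kappa)$, they include families of grammars of size $O(n)$ that are $(2^{\Omega(\kappa)},2^{\Omega(\kappa)},n)$-hard for any fixed $\Sigma^{\mathrm R}_{q',r'}$.*

*Proof.* Given a $\Sigma_{1,q,r}$-grammar $G$, form $G^{\mathrm R}$ with a new and only initial symbol $S$, as follows.

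- Replace each rule $X\leftarrow f\langle Y\rangle$ by $Y\leftarrow f^{\mathrm R}\langle X\rangle$.
- Replace each nullary rule $X\leftarrow s$ by $S\leftarrow s^{\mathrm R}\langle X\rangle$.
- Add $X\leftarrow\Box$ for each old initial symbol $X$.

The language is unchanged, and
$$\mathcal S(G^{\mathrm R},X)=\mathcal C(G,X),\qquad \mathcal C(G^{\mathrm R},X)=\mathcal S(G,X).$$
Every $\Sigma^{\mathrm R}_{q,r}$-grammar has this form once its useless symbols are removed and its initial symbols are merged. Both translations are efficient and change the size by at most a constant factor.

We keep $\dagger$ and $\ddagger$ in their meaning for $\Sigma_{1,q,r}$. If $G^{\mathrm R}$ is context-deterministic, then $(s^\ddagger)^\dagger=\mathcal C(G,X)^\dagger$ for all $s\in\mathcal S(G,X)$. Applying $\ddagger$ shows that $s^\ddagger$ does not depend on $s$, so $G$ is congruential. We can thus run Algorithm 1 with $p=1$ and reverse its conjectures.

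If $G$ satisfies (2), then $G^{\mathrm R}$ is congruential. Indeed, all members of $\mathcal S(G^{\mathrm R},X)$ are accepted by the same tuples, and the only context of the sort of $S$ is the identity. The grammars $G_\beta^{\mathrm R}$ are therefore congruential by Lemma 7. Their hardness follows from Theorem 2 by translating conjectures back. ∎

## 8 Arbitrary conjectures

Lemma 2 is the only step of the lower bounds that uses the form of the conjectures. We now allow any representation for which membership is decidable in polynomial time, and replace that lemma by a cryptographic assumption.

**Assumption 1.** There is a family of keyed functions $F_\xi:\{0,1\}^k\to\{0,1\}$, each computed by a Boolean formula of depth $O(\log k)$, with the following property. For a random key $\xi$, no probabilistic polynomial-time oracle algorithm distinguishes $F_\xi$ from a random function with non-negligible advantage.

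This follows, for example, from the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

**Theorem 5.** *Under Assumption 1, the following hold for every such representation of conjectures.*

*(a) Let $q\ge1$ and $0<\delta<1$. No polynomial-time learner learns all the $\Sigma_{1,q,1}$-grammars that are both congruential and context-deterministic with $O((\|G\|+\ell)^{2q-1-\delta})$ MQs.*

*(b) No polynomial-time learner learns the context-deterministic $\Sigma_{1,3,2}$-grammars, and none learns the congruential $\Sigma^{\mathrm R}_{3,2}$-grammars.*

*Proof.* By the theorem of Barrington (1989), a formula of depth $j$ is computed by a sequence of at most $4^j$ instructions. Each instruction selects a permutation of five points according to one input bit. The product of the selected permutations is a fixed 5-cycle if the formula is true, and the identity otherwise.

Pad the programs for the functions $F_\xi$ to a common length $M=k^\alpha$, where $\alpha$ is constant. Let a checker $A_\xi$ execute the $\tau$-th instruction on $w_\tau$. It starts at a fixed point and accepts at the image of that point under the 5-cycle. Then $W(A_\xi)=F_\xi^{-1}(1)$.

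Suppose a learner as in the statement exists. For (a), use the family of Section 6.1 with $D=k^\eta$. Grammar sizes and $n$ are $O(k^{\alpha+1+\eta})$, while $1/\varepsilon=k^{\eta(2q-1)}$. Choose the integer $\eta$ so large that
$$(\alpha+1+\eta)(2q-1-\delta)<\eta(2q-1).$$
For (b), use the family of Section 6.2, or its reversal, with $\lambda=k$, so that $1/\varepsilon=2^k$.

In each case, the learner's bounds at $\ell=n$ allow time polynomial in $k$ and, for large $k$, at most $1/(2\varepsilon)$ MQs. The strings $d_w$ depend on neither the key nor the index of the grammar.

Given an oracle $g:\{0,1\}^k\to\{0,1\}$, a distinguisher simulates the learner as follows.

- An MQ on $d_w$ is answered with $g(w)$. Any other MQ is answered negatively.
- On an EQ, draw $k$ random blocks $w$. If the conjecture disagrees with $g(w)$ on one of the strings $d_w$, return that string. Otherwise stop and output "pseudorandom".
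- If the learner halts or exceeds its bounds, output "random".

Suppose $g$ is a random function. With probability $1-o(1)$, no drawn block has been submitted to $g$ before. On fresh blocks, a conjecture passes its test with probability $2^{-k}$. So the output is "pseudorandom" with probability $o(1)$.

Suppose $g=F_\xi$, and choose a target uniformly from the family for $A_\xi$. The simulation does not depend on this choice. Its counterexamples are valid by (H2). By (H2) and (H3), with probability at least $1/2$ all its answers to MQs are truthful as well.

In that event the simulation is an initial part of a run with a genuine teacher, one that tries the same random blocks first and otherwise gives any truthful answer. The genuine run succeeds within its bounds with probability at least $2/3$, and a correct conjecture passes the test. So the output is "pseudorandom" with probability at least $2/3-1/2=1/6$. This contradicts Assumption 1. ∎

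## References

Jacob Andreas. 2012. The complexity of learning principles and parameters grammars. arXiv:1207.0052.

Dana Angluin. 1987. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106.

Dana Angluin. 1988. Queries and concept learning. *Machine Learning*, 2(4):319–342.

Dana Angluin and Michael Kharitonov. 1995. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355.

David A. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164.

J. Lawrence Carter and Mark N. Wegman. 1979. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154.

Alexander Clark. 2010. Distributional learning of some context-free languages with a minimally adequate teacher. In *ICGI*, LNCS 6339, pp. 24–37.

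Alexander Clark and Rémi Eyraud. 2007. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745.

Alexander Clark and Ryo Yoshinaka. 2014. Distributional learning of parallel multiple context-free grammars. *Machine Learning*, 96(1–2):5–31.

Gérard Cohen and Abraham Lempel. 1985. Linear intersecting codes. *Discrete Mathematics*, 56(1):35–43.

Michael J. Fischer. 1968. Grammars with macro-like productions. In *9th Annual Symposium on Switching and Automata Theory*, pp. 131–142.

Makoto Kanazawa and Ryo Yoshinaka. 2015. Distributional learning and context/substructure enumerability in non-linear tree grammars. In *Formal Grammar 2015*.

Moni Naor and Omer Reingold. 2004. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2):231–262.

Leonard Pitt and Manfred K. Warmuth. 1990. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3):430–467.

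Ronald L. Rivest and Robert E. Schapire. 1993. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347.

Claus-Peter Schnorr. 1976. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2(3):305–315.

Hiroyuki Seki, Takashi Matsumura, Mamoru Fujii, and Tadao Kasami. 1991. On multiple context-free grammars. *Theoretical Computer Science*, 88(2):191–229.

Hiromi Shirakawa and Takashi Yokomori. 1993. Polynomial-time MAT learning of c-deterministic context-free grammars. *Transactions of Information Processing Society of Japan*, 34:380–390.

Takayoshi Shoudai, Satoshi Matsumoto, Yusuke Suzuki, and Tomoyuki Uchida. 2026. Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333.

Ryo Yoshinaka. 2015. General perspective on distributionally learnable classes. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pp. 87–98.

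Ryo Yoshinaka and Alexander Clark. 2010. Polynomial time learning of some multiple context-free languages with a minimally adequate teacher. In *Formal Grammar 2010*.
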